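# A SHORT PROOF OF THE MOMENT BOUND FOR THE EXPONENTIAL STABILITY OF PREDICTIVE FILTERS OF FINITE-STATE HIDDEN MARKOV MODELS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the predictive filter of a finite-state hidden Markov process, computed from a primitive transition matrix and positive read-out densities, neither of which need be the true ones. Assuming also that the true transition matrix is primitive and that the ratios of the assumed densities have moments of all orders, Gerencsér, Michaletzky and Molnár-Sáska proved the following. For every $s>1$ the Lipschitz constant of the filter with respect to its initial condition is at most $C(\omega)e^{-\alpha n}$, with some $\alpha>0$ and $\mathrm{E}C^s<\infty$. We give a short, self-contained proof. It rests on two facts: the entries of a skew-symmetric matrix add up to zero, and the observations are independent given the states. The proof requires only the $s$-th moment of the density ratios, and no condition on the dynamics of the true state process.

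**Key words:** hidden Markov models, predictive filters, exponential stability, primitive matrices, skew-symmetric matrices.

## 1. Introduction

Likelihood inference for Hidden Markov Models is built on the predictive filter $p_n(q)$, the distribution of the state at time $n$ given the earlier observations. In practice the filter is computed from an assumed model and a guessed initial distribution $q$, so one needs to know how fast the guess is forgotten. Throughout this paper the state space is finite, the assumed transition matrix $Q$ is primitive, and the assumed read-out densities are positive.

In this setting LeGland and Mevel [9] bounded the distance between two filters by an explicit function of the observations. When the true transition matrix is primitive too, their bound yields

$$\|p_n(q)-p_n(q')\|_{TV}\le C(\omega)e^{-\alpha n}\|q-q'\|_{TV} \tag{1}$$

with some $\alpha>0$ and an almost surely finite $C$. Gerencsér, Michaletzky and Molnár-Sáska [7, Theorem 5.1] went further. If the ratios of the assumed densities have all moments, then for any given $s>1$ one can choose $\alpha$ and $C$ so that $\mathrm{E}C^s<\infty$. Their proof starts from the bound of [9]. It then verifies the Doeblin condition for a chain of blocks, realizes this chain by random mappings, cuts it at regeneration times, and applies a theorem of risk theory twice.

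Other methods for proving forgetting are well known. One of them constructs the transition kernels of the state process conditioned on the observations and estimates their Dobrushin coefficients, see [3, Section 4.3]. Lember [10] and Lember and Sova [11] obtained exponential forgetting in this way under weaker positivity conditions, with an almost surely finite random constant. Another method works with two copies of the state process, see Kleptsyna and Veretennikov [8], Douc, Fort, Moulines and Priouret [5], and Douc and Moulines [6]. For the moment statement about (1) we know of no earlier proof other than that of [7].

The purpose of this paper is to prove that statement directly from the filter recursion. It is contained in Theorem 4.1 below. That theorem assumes only the $s$-th moment of the density ratios, and it allows an arbitrary true state process.

The proof has two steps. First, the difference of two filters is written in terms of a skew-symmetric matrix, and a two-line inequality, Lemma 3.1, gives one contraction factor for each block of observations. This replaces the bound of [9], and it uses no projective metric, conditional kernels or ergodicity coefficients. Second, the factors are independent once the states are fixed, so $\mathrm{E}C^s$ is bounded by a geometric series. This replaces all the probabilistic tools of [7]. No result from the references is used in the proofs.

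The ingredients have precedents. The exterior product of two unnormalized filters was used by Atar and Zeitouni [1] in connection with Lyapunov exponents, see also [4]. Lemma 3.1 is a matrix form of the cancellation behind the two-copy method of [5, 6, 8]. Averaging over the observations with the states held fixed is a standard device, used also in [9]. Our contribution is to combine these ideas into a short proof of the theorem of [7].

## 2. Hidden Markov Models

Let $\mathcal X=\{1,\dots,N\}$ be the state space, and let the read-out space $\mathcal Y$ be a Polish space, or a measurable subset of one, carrying a $\sigma$-finite measure $\lambda$. Let $b^{*x}$, $x\in\mathcal X$, be probability densities with respect to $\lambda$.

DEFINITION 2.1. *An $\mathcal X\times\mathcal Y$-valued process $(X_n,Y_n)$, $n\ge0$, has memoryless read-outs with densities $b^{*x}$ if the following holds for every $n$. Given $X_0=x_0,\dots,X_n=x_n$, the variables $Y_0,\dots,Y_n$ are independent, and $Y_t$ has density $b^{*x_t}$.*

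The hidden Markov processes of [7] are the processes of this kind for which $(X_n)$ is a stationary, homogeneous Markov chain.

Vectors are columns, and $\mathbf 1=(1,\dots,1)^T$. Inequalities and absolute values of vectors and matrices are understood entrywise. The set of probability vectors is denoted by $\mathcal P$, and $\|v\|=\|v\|_{TV}=\sum_i|v_i|$. Defining the total variation norm with a factor $1/2$ would not change (1).

The assumed model consists of a stochastic matrix $Q$ and read-out densities $b^x(y)$. Put $B(y)=\operatorname{diag}(b^x(y))$. For observations $y_0,y_1,\dots$ and $q\in\mathcal P$, the predictive filter $p_n=p_n(q)$ is the solution of the Baum equation [2]

$$p_{n+1}=\pi\big(Q^TB(y_n)p_n\big),\qquad p_0=q, \tag{2}$$

where $\pi(v)=v/(\mathbf 1^Tv)$. Our standing assumptions are

$$Q^r>0\ \text{ for some integer } r\ge1,\qquad b^x(y)>0\ \text{ for all } x\in\mathcal X,\ y\in\mathcal Y. \tag{3}$$

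We fix such an $r$ and write

$$\kappa=\min_{i,j}\,(Q^r)_{ij}\in(0,1],\qquad \delta(y)=\frac{\max_x b^x(y)}{\min_x b^x(y)}\in[1,\infty).$$

## 3. Positive matrices and skew-symmetric matrices

All the contraction that we need comes from the following observation.

LEMMA 3.1. *Let $A,V,W$ be real $N\times N$ matrices. Suppose that the entries of $A$ lie in $[\eta,1]$, where $0\le\eta\le1$, and that $W$ is skew-symmetric with $|W|\le V$. Then $AWA^T$ is skew-symmetric and*

$$|AWA^T|\le(1-\eta^2)\,AVA^T.$$

*Proof.* Skew-symmetry is clear. Since the entries of $W$ add up to zero,

$$(AWA^T)_{kl}=\sum_{i,j}(A_{ki}A_{lj}-\eta^2)\,W_{ij}.$$

As $\eta^2\le A_{ki}A_{lj}\le1$, the coefficient of $W_{ij}$ lies between $0$ and $(1-\eta^2)A_{ki}A_{lj}$. The triangle inequality gives the claim. □

## 4. Predictive filters with primitive transition probability matrix

We begin with a bound that holds for every sequence of observations. Divide time into blocks of length $r$, and for $k,m\ge0$ set

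$$\eta_k=\frac{\kappa}{\delta(y_{kr})\cdots\delta(y_{kr+r-1})}\in(0,1],\qquad \gamma_m=\prod_{k=0}^{m-1}(1-\eta_k^2),$$

with $\gamma_0=1$.

PROPOSITION 4.1. *Assume (3). Then for every sequence $y_0,y_1,\dots$, all $q,q'\in\mathcal P$ and all $n\ge0$,*

$$\|p_n(q)-p_n(q')\|\le 2\,\eta_0^{-1}\,\gamma_{\lfloor n/r\rfloor}\,\|q-q'\|.$$

*Proof.* Put $G_t=Q^TB(y_t)/\max_xb^x(y_t)$, so that

$$\delta(y_t)^{-1}Q^T\le G_t\le Q^T. \tag{4}$$

Let $M=G_{n-1}\cdots G_0$, with $M=I$ for $n=0$. The vector $h=M^T\mathbf 1$ of its column sums is positive by (4). Positive scalar factors have no effect in (2), so $p_n(q)=Mq/(h^Tq)$. Writing

$$d=q-q',\qquad W=qq'^T-q'q^T=dq'^T-q'd^T,$$

and passing to a common denominator, we get

$$p_n(q)-p_n(q')=\frac{MWM^T\mathbf 1}{(h^Tq)(h^Tq')}. \tag{5}$$

Let $m=\lfloor n/r\rfloor$ and group the factors as $M=A'A_{m-1}\cdots A_0$, where $A_k=G_{kr+r-1}\cdots G_{kr}$ and $A'$ is the product of the remaining $n-mr$ factors. By (4) the entries of $A_k$ lie in $[\eta_k,1]$ and those of $A'$ lie in $[0,1]$. Applying Lemma 3.1 to $A_0,\dots,A_{m-1},A'$ in turn gives $|MWM^T|\le\gamma_mM|W|M^T$. Since $|W|\le|d|\,q'^T+q'|d|^T$, it follows from (5) that

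$$\|p_n(q)-p_n(q')\|\le\gamma_m\frac{h^T|W|h}{(h^Tq)(h^Tq')}\le2\gamma_m\frac{h^T|d|}{h^Tq}\le2\gamma_m\frac{\max_ih_i}{\min_ih_i}\,\|d\|. \tag{6}$$

It remains to see that the last ratio is at most $\eta_0^{-1}$. If $n\ge r$, then $h=A_0^Tg$ for some $g\ge0$, so every $h_i$ lies in $[\eta_0\|g\|,\|g\|]$. If $n<r$, then (4) and $Q\mathbf 1=\mathbf 1$ show that every $h_i$ lies in $[\eta_0,1]$. □

We now come to the main result. It contains Theorem 5.1 of [7], which assumes in addition that $(X_n)$ is a stationary Markov chain with a primitive transition matrix and that (7) holds for every $s\ge1$.

THEOREM 4.1. *Let $(X_n,Y_n)$ have memoryless read-outs with densities $b^{*x}$. Assume (3), and let $p_n(q)$ solve (2) with $y_n=Y_n$. Let $s\ge1$ be such that*

$$\Delta_s=\max_{i\in\mathcal X}\int\delta(y)^s\,b^{*i}(y)\,\lambda(dy)<\infty. \tag{7}$$

*Then there are a constant $\alpha>0$ and a random variable $C\ge0$ with $\mathrm{E}C^s<\infty$ such that, almost surely, for all $n\ge0$ and all $q,q'\in\mathcal P$,*

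$$\|p_n(q)-p_n(q')\|_{TV}\le C(\omega)\,e^{-\alpha n}\,\|q-q'\|_{TV}. \tag{8}$$

*Proof.* The variables $\eta_0,\dots,\eta_m$ depend on disjoint blocks of observations, so they are independent given the states $X_0,\dots,X_{mr+r-1}$. The conditional law of $\eta_k$ is determined by the word $x=(X_{kr},\dots,X_{kr+r-1})$. It is therefore one of finitely many probability measures $\mu_x$, $x\in\mathcal X^r$, on $(0,1]$, and these do not depend on $k$ or $m$.

On $(0,1]$ we have $(1-u^2)^s<1$. Hence there is a $\rho\in(0,1)$ such that

$$\int(1-u^2)^s\,\mu_x(du)\le\rho\qquad\text{for all } x\in\mathcal X^r.$$

By (7) and conditional independence within a block, also $\int u^{-s}\mu_x(du)\le K:=\kappa^{-s}\Delta_s^r$.

Let $m=\lfloor n/r\rfloor$. Bounding the factor $1-\eta_0^2$ of $\gamma_m$ by $1$ and conditioning on the states, we obtain

$$\mathrm{E}\big(\eta_0^{-s}\gamma_m^s\big)\le K\rho^{\,m-1}\le K\rho^{\,n/r-2}. \tag{9}$$

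For $m=0$ the first inequality holds because $K\le K\rho^{-1}$.

Choose $\alpha>0$ with $e^{s\alpha}\rho^{1/r}<1$, and define

$$C=2\,\eta_0^{-1}\sup_{n\ge0}e^{\alpha n}\gamma_{\lfloor n/r\rfloor}.$$

Replacing the supremum in $C^s$ by a sum and using (9), we get

$$\mathrm{E}C^s\le2^sK\rho^{-2}\sum_{n=0}^\infty\big(e^{s\alpha}\rho^{1/r}\big)^n<\infty.$$

Inequality (8) follows from Proposition 4.1 and the definition of $C$. □

REMARK 4.1. As in [7], the exponent $\alpha$ is allowed to depend on $s$, and no particular value is asserted. We have not tried to optimize it. The factors $1-\eta_k^2$ can be closer to $1$ than the corresponding factors in [9].

REMARK 4.2. Condition (7) cannot be weakened in general. Suppose that $N\ge2$, that the rows of $Q$ are pairwise distinct, and that $P(X_0=i)>0$ for all $i$. Let $e_i\ne e_j$ be coordinate vectors, and take $q=e_i$ and $q'=(1-t)e_i+te_j$ with $0<t<1$. Then $\|q-q'\|=2t$ and

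$$p_1(q')-p_1(q)=\frac{t\,b^j(Y_0)}{(1-t)\,b^i(Y_0)+t\,b^j(Y_0)}\;Q^T(e_j-e_i).$$

Insert this in (8), divide by $t$, let $t\to0$ and maximize over $i\ne j$. The result is $C\ge c\,\delta(Y_0)$, where $c=\frac12\min_{i\ne j}\|Q^T(e_j-e_i)\|>0$. In this situation, therefore, the conclusion of Theorem 4.1 implies (7).

The moment condition was used only for the factor $\eta_0^{-1}$, which arose in the last inequality of (6). Stopping earlier in (6) gives a variant that needs no moment condition.

COROLLARY 4.1. *Let the assumptions of Theorem 4.1 hold, except for (7). Then for every $s\ge1$ there are an $\alpha>0$ and a random variable $C_0\ge0$ with $\mathrm{E}C_0^s<\infty$ such that, almost surely, for all $n\ge0$ and $q,q'\in\mathcal P$,*

$$\|p_n(q)-p_n(q')\|\le C_0\,e^{-\alpha n}.$$

*If $q_i\ge\epsilon>0$ for all $i$, then also*

$$\|p_n(q)-p_n(q')\|\le\epsilon^{-1}C_0\,e^{-\alpha n}\,\|q-q'\|.$$

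*Proof.* The choice of $\rho$ and $\alpha$ above did not use (7), and conditioning on the states gives $\mathrm{E}\gamma_m^s\le\rho^m$. The same geometric series shows that $C_0=2\sup_ne^{\alpha n}\gamma_{\lfloor n/r\rfloor}$ has a finite $s$-th moment. The first claim follows from the first inequality of (6), since $|W|\le qq'^T+q'q^T$. The second follows from the second inequality of (6), since $|d|\le\epsilon^{-1}\|d\|\,q$. □

REMARK 4.3. Corollary 4.1 applies to all non-degenerate Gaussian read-outs. These may violate (7): if the true and the assumed read-out laws of two states are $\mathcal N(0,1)$ and $\mathcal N(0,2)$, then already $\Delta_1=\infty$.
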